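# Width Cannot Replace Depth in 1-Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose weight matrices have spectral norm at most one are 1-Lipschitz by design, and they are a standard tool for certified robustness and Wasserstein estimation. They were recently shown to approximate every 1-Lipschitz map, which leaves open how deep they must be. We prove that on the unit ball of $\mathbb R^d$ the worst-case depth for accuracy $\varepsilon$ is $\varepsilon^{-\Theta(d)}$, even when the width is unlimited. The lower bound holds for a single scalar target and for arbitrary coordinatewise 1-Lipschitz activations. For data sets of $N$ points we find the exact exponents: at a suitable accuracy $N^{-o(1)}$, the worst-case depth is $N^{1/2\pm o(1)}$ for MaxMin networks and $N^{1\pm o(1)}$ for ReLU networks. Thus the spectral constraint places the curse of dimensionality on depth itself, and the depth advantage of MaxMin over ReLU is quadratic.

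## 1 Introduction

Bounding the spectral norm of every weight matrix is a common way to build a Lipschitz network (Cisse et al., 2017; Miyato et al., 2018). The resulting bound turns classification margins into certified radii (Tsuzuku et al., 2018). It also makes the network a valid critic for the Wasserstein distance.

Anil et al. (2019) asked whether such networks, with sorting activations, approximate every 1-Lipschitz function. Goujon (2026) and Murari et al. (2026) showed that they do, even with plain ReLU. Two quantitative questions remain. How deep must the network be, if it may be as wide as we like? And what does sorting gain over ReLU, now that both are universal?

To make the first question precise, let $L^\star(d,\varepsilon)$ be the least depth at which these networks approximate every 1-Lipschitz function on the unit ball of $\mathbb R^d$ within $\varepsilon$. Without constraints, one hidden layer suffices. Under the $\ell_\infty$-type constraints of Anil et al. (2019), depth $O(d\log(1/\varepsilon))$ suffices. For the spectral constraint we prove
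$$
\varepsilon^{-cd}\le L^\star(d,\varepsilon)\le \varepsilon^{-Cd}\qquad(d\ge d_0,\ \varepsilon\le\varepsilon_0),
$$
where all four constants are absolute.

### 1.1 List of contributions

- We determine the depth of universal approximation up to the constant in the exponent. The lower bound holds at every width and covers learnable activations and nonexpansive residual layers.
- We find the exact exponents on finite data sets, $1/2$ for MaxMin and $1$ for ReLU. We also show that ReLU can always simulate MaxMin with a quadratic increase in depth.
- We deduce that depth-$L$ networks can lose $L^{-O(1/d)}$ in certified radius and in estimated Wasserstein distance.

### 1.2 Other relevant literature

Neumayer et al. (2023) compare activations under norm constraints, and Murari et al. (2025) study 1-Lipschitz residual networks. The preprint *Depth Bounds for 1-Lipschitz Neural Networks* (2027) studies depth under the spectral constraint for targets such as the absolute value. We know of no earlier depth lower bound at unlimited width whose exponent in $1/\varepsilon$ grows with the dimension.

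Our lower bounds follow the strategy of Chan et al. (2016), Göös et al. (2016) and Kothari et al. (2017), who turn nonnegative matrix factorizations into sums of nonnegative functions of few variables. We need a version for singular couplings, and we prove it by a direct induction (Lemma 1). The hard polynomials come from Grigoriev (2001) and Schoenebeck (2008), and from unique disjointness (de Wolf, 2003; Fiorini et al., 2015). Hatami et al. (2020) showed that inner products in constant dimension can have very small discrepancy, and Lemma 2 exploits the same phenomenon.

Our upper bounds interpolate squared distances, as in the leapfrog lemma of Bezdek and Connelly (2002). They also use a reusable auxiliary vector, the catalyst of Belovs and Yolcu (2023). The quadratic gap between the two activations parallels the gap between quantum and bomb query complexity (Lin and Lin, 2016).

### 1.3 Notations

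We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for the closed unit ball and $\mathbb S^{d-1}$ for the unit sphere. For a map $G$, put $D_G(x,y)=|G(x)-G(y)|^2$. Positive and negative parts $h_\pm=\max\{\pm h,0\}$ are taken coordinatewise. For a set or multiset $T$ of indices, $z^T=\prod_{i\in T}z_i$.

A *subcube* of $\{\pm1\}^m$ is given by a word $\rho\in\{+,-,*\}^m$. Its indicator is $\mathbf 1_\rho$, and $|\rho|$ is the number of coordinates it fixes.

## 2 Lipschitz networks

### 2.1 Neural network class

Let $\mathcal N_L$ consist of the maps
$$
F=A_L\circ\sigma_L\circ A_{L-1}\circ\cdots\circ\sigma_1\circ A_0 .
$$
Each $A_l$ is affine, and its linear part has spectral norm at most one. Each $\sigma_l$ applies a 1-Lipschitz function $\mathbb R\to\mathbb R$ to every coordinate, and this function may vary from neuron to neuron. Widths and biases are arbitrary. The class contains the following architectures.

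- **ReLU networks**, in which every activation is $s\mapsto s_+$.
- **MaxMin networks**, which sort coordinates in pairs. Up to rotations, sorting a pair is $(s,s')\mapsto(s,|s'|)$. By padding with zeros, a MaxMin layer can also apply the absolute value to every coordinate.
- **Residual networks** with layers $u\mapsto u-2W^\top\sigma(Wu+b)$, where $\|W\|\le1$ and $\sigma$ is nondecreasing and 1-Lipschitz (Meunier et al., 2022). Such a layer applies the isometry $U=((I-W^\top W)^{1/2};W)$, then $s\mapsto s-2\sigma(s+b)$ on the second block, then $U^\top$.

On bounded inputs, a large bias lets a coordinate pass unchanged through ReLU or the absolute value. We therefore allow identity coordinates in our constructions.

### 2.2 Approximation and certification

For two classes $A,B\subset\mathbb B^d$ and a scalar network $F$, define
$$
\operatorname{gap}(F)=\inf_{x\in A,\ y\in B}\big(F(x)-F(y)\big).
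$$
With the best threshold, the Lipschitz bound certifies radius $\operatorname{gap}(F)/2$ on both classes. Our classes will be at distance $\sqrt2$. The largest gap of a 1-Lipschitz function is then $\sqrt2$, attained by
$$
f^\star=\min\{\sqrt2,\operatorname{dist}(\cdot,B)\}.
$$
A network within $\varepsilon$ of $f^\star$ has gap at least $\sqrt2-2\varepsilon$. Lower bounds for certification therefore imply lower bounds for approximation.

## 3 Theoretical results

We begin with finite data sets, where the exponents can be identified exactly.

**Theorem 1 (Finite data sets).** *Let $\varepsilon\in(0,1)$.*

**A.** *Let $X\subset\mathbb B^d$ have $N$ points and let $f:X\to\mathbb R^r$ be 1-Lipschitz. Then $f$ is approximated within $\varepsilon$ on $X$ by a MaxMin network of depth $\lceil2\sqrt N/\varepsilon^2\rceil$, and by a ReLU network of depth $\lceil36N/\varepsilon^4\rceil$.*

**B.** *Put $\omega=\exp(C\sqrt{\log N})$ for a suitable absolute constant $C$. For all large $N$ there are two classes of unit vectors, in dimension at most $\omega$, with at most $N$ points in total and at distance $\sqrt2$, with the following property. Every $F\in\mathcal N_L$ with $\operatorname{gap}(F)\ge\sqrt2-2/\omega$ satisfies*
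$$
L\ge\sqrt N/\omega,\qquad\text{and}\qquad L\ge N/\omega^2\ \text{ if $F$ is a ReLU network.}
$$

**C.** *Every MaxMin network of depth $L$ is approximated within $\varepsilon$ on $\mathbb B^d$ by a ReLU network of depth $\lceil150L^2/\varepsilon^4\rceil$.*

The proof is in Appendix C. Since $\omega=N^{o(1)}$, parts A and B match at accuracy $1/\omega$. In particular, no coordinatewise activation has a better exponent than MaxMin. The two parts also show that the power $L^2$ in part C cannot be lowered while the dependence on $1/\varepsilon$ stays polynomial.

The dimension in part B grows with $N$. Our main result keeps the dimension fixed and lets the accuracy vary.

**Theorem 2 (Main result).** *There are absolute constants $c,\varepsilon_0>0$ and $d_0$ such that the following hold.*

**A.** *For all $d,r$ and $\varepsilon\in(0,1)$, every 1-Lipschitz $f:\mathbb B^d\to\mathbb R^r$ is approximated uniformly within $\varepsilon$ by a MaxMin network of depth at most $(9/\varepsilon)^{d/2+2}$, and by a ReLU network of depth at most $(9/\varepsilon)^{d+4}$.*

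**B.** *For every $d\ge d_0$ there are compact classes $A,B\subset\mathbb S^{d-1}$ at distance $\sqrt2$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and all $F\in\mathcal N_L$,*
$$
\operatorname{gap}(F)\ge\sqrt2-2\varepsilon\quad\Longrightarrow\quad L\ge\varepsilon^{-cd}.
$$
*In particular, this depth is needed to approximate $f^\star$ within $\varepsilon$.*

The proof is in Appendix A. It tracks the squared distance that a pair of inputs loses in each layer. That loss is a sum of nonnegative products $a(x)b(y)$, whose total size is controlled by the depth and not by the width (Proposition 1). We choose classes for which any such sum must resolve $\Omega(d)$ inner products at once, each to precision about $\varepsilon^{1/4}$. Every inner product multiplies the required size by about $\varepsilon^{-1/4}$.

Table 1 compares the constraints. For its second row, approximate $f$ by $\min_i\max_j[f(x_i)+\langle v_j,x-x_i\rangle]$, where $x_i$ and $v_j$ range over nets of the ball and the sphere. A balanced tree of MaxMin units evaluates this expression.

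*Table 1: Depth for scalar 1-Lipschitz targets on $\mathbb B^d$ at unlimited width.*

| Constraint | Conclusion |
|---|---|
| None | One hidden layer suffices |
| $\ell_2\to\ell_\infty$ in the first layer, $\ell_\infty$ afterwards (Anil et al., 2019) | Depth $O(d\log(1/\varepsilon))$ suffices |
| Spectral (Goujon, 2026; Murari et al., 2026) | Universal |
| Spectral (Theorem 2) | Depth $\varepsilon^{-\Theta(d)}$ is necessary and sufficient |

**Corollary 1 (Wasserstein critics).** *Let $d\ge d_0$ and $L\ge\varepsilon_0^{-cd}$. There are probability measures $\mu,\nu$ on $\mathbb S^{d-1}$ with*
$$
\sup_{F\in\mathcal N_L}\big(\mathbb E_\mu F-\mathbb E_\nu F\big)\le W_1(\mu,\nu)-L^{-1/(cd)}.
$$

## 4 Discussion

Spectrally constrained networks are universal, but their worst-case error decays only as $L^{-\Theta(1/d)}$, however wide they are. MaxMin reduces the worst-case depth on finite data sets by a square root. No coordinatewise activation removes the curse of dimensionality.

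**Future work.** (i) Our constant $c$ is small and $d_0$ is large. The exact exponent on the ball remains open, as does the behavior in low dimension. (ii) Sorting groups of size $g$ takes at most $g$ MaxMin layers, so our lower bounds lose at most a factor $g$. They do not cover general multivariate activations. (iii) It would be useful to find natural conditions on data under which the factorization in Proposition 2 is small, since shallow networks then suffice.

---

# Supplementary Materials

## A Proof of Theorem 2

Both lower bounds use the following setting. Let $\mathcal P,\mathcal Q$ be probability spaces, and let $\pi_+,\pi_-$ be two couplings of them. Define
$$
R_\pm:L^2(\mathcal Q)\to L^2(\mathcal P),\qquad R_\pm b(p)=\mathbb E_{\pi_\pm}[b(q)\mid p].
$$
We call $(\pi_+,\pi_-)$ a *$\delta$-pair* if $\|R_+-R_-\|\le\delta$. For $z\in\{\pm1\}^m$, let $\mathbb E_z$ denote expectation over $(p,q)\in\mathcal P^m\times\mathcal Q^m$ under $\bigotimes_i\pi_{z_i}$. The laws of $p$ and of $q$ do not depend on $z$.

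A function $\psi$ on $\{\pm1\}^m$ has *weight at most $W$* if
$$
\psi=\sum_\rho w_\rho\mathbf 1_\rho,\qquad w_\rho\ge0\ \text{ for all }\rho,\qquad w_\rho\le W\delta^{|\rho|}\ \text{ whenever }|\rho|\ge1 .
$$
Weights add under sums, and nonnegative constants have weight zero. The next result is proved in Appendix B.

**Proposition 1 (Depth bounds weight).** *Fix a $\delta$-pair. Let $x:\mathcal P^m\to\mathbb B^d$ and $y:\mathcal Q^m\to\mathbb B^d$ be measurable and take at most $N$ values in total, where $N\ge2$. Suppose that $F\in\mathcal N_L$ satisfies $F(x(p))-F(y(q))\ge\Gamma\ge0$ for all $p,q$. Then*
$$
\psi(z)=\mathbb E_z|x(p)-y(q)|^2-\Gamma^2
$$
*has weight at most $700\cdot2^{m/2}\lambda\log N$. Here $\lambda=L$ in general, and $\lambda=\sqrt L$ for ReLU networks.*

**Proof of Theorem 2A.** Take an $\varepsilon/3$-net of $\mathbb B^d$ with at most $(9/\varepsilon)^d$ points. Apply Theorem 1A to it with accuracy $\varepsilon/3$. Both $f$ and the network are 1-Lipschitz, so the error on the ball is at most $\varepsilon$. ∎

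**Proof of Theorem 2B.** Let $\Delta,\gamma$ be the constants of Lemma 3, and put $m=\lfloor d/(2100\Delta)\rfloor$ and $M=\Delta m$. For $d_0$ large, that lemma provides a polynomial $\Phi(z)=M^{-1}\sum_{j=1}^Ms_jz^{T_j}$ and a functional $\tilde{\mathbb E}$.

*Step 1: a sparse nonnegative polynomial.* For $v\in\mathbb R^m$, define
$$
P(v)=\frac34-\Phi(v)+\frac3M\sum_{j=1}^M\sum_{i\in T_j}(v_i^2-1)^2 .
$$
We claim that $P\ge0$. Let $z_i=\operatorname{sign}v_i$, with $\operatorname{sign}0=1$. For a triple $T$, put $e=\max_{i\in T}|v_i^2-1|$. Then $(1-e)_+^{3/2}\le|v^T|\le(1+e)^{3/2}$, so
$$
|v^T-z^T|\le\tfrac32e+\tfrac38e^2\le\tfrac14+3e^2 .
$$
Hence $P(v)\ge\frac12-\Phi(z)\ge0$.

*Step 2: the classes.* For $p,q\in(\mathbb S^3)^m$, put $u_i=\langle p_i,q_i\rangle$. The function
$$
S(t,u)=t^4P(u/t)=\frac{39}4t^4-t\,\Phi(u)+\frac1M\sum_j\sum_{i\in T_j}\big(3u_i^4-6t^2u_i^2\big)
$$
is a nonnegative polynomial. It is a sum of $1+7M$ terms $\kappa\,t^nu^T$, where $T$ is a multiset of size at most four. The values $|\kappa|$ sum to less than $40$.

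Each $u^T$ is the inner product of the unit vectors $\bigotimes_{i\in T}p_i$ and $\bigotimes_{i\in T}q_i$, of dimension at most $256$. For $t\in[0,\frac12]$, form the direct sums over all terms,
$$
x(t,p)=\bigoplus-\operatorname{sign}(\kappa)\sqrt{\tfrac{|\kappa|}{40}}\;t^n\bigotimes_{i\in T}p_i,
\qquad
y(q)=\bigoplus\sqrt{\tfrac{|\kappa|}{40}}\;\bigotimes_{i\in T}q_i .
$$
Both vectors have norm at most one. Make them unit vectors with two extra nonnegative coordinates, one used only by $x$ and one only by $y$. The dimension is at most $256(1+7M)+2\le d$, and we pad with zeros. Then
$$
|x(t,p)-y(q)|^2=2+S(t,u)/20. \tag{1}
$$
Let $A$ and $B$ be the ranges of $x$ and $y$. They are compact and do not depend on $\varepsilon$. Their distance is $\sqrt2$, because $S\ge0$ and $S(0,0)=0$.

*Step 3: the weight bound.* Suppose that $\operatorname{gap}(F)\ge\sqrt2-2\varepsilon$. Put $t=(1680\varepsilon)^{1/4}$ and $\delta=3t$, and take $\varepsilon_0$ so small that $\delta\le1$. Let $\pi_\pm$ be the rotation-invariant law of two points of $\mathbb S^3$ with inner product $\pm t$. By Lemma 2 this is a $\delta$-pair. Under $\mathbb E_z$ we have $u=tz$ almost surely.

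Put $\eta=2^{-m}\varepsilon$. Round $x(t,p)$ and $y(q)$ measurably to an $\eta$-net of $\mathbb B^d$ with $N\le(3/\eta)^d$ points. Squared distances change by at most $8\eta$, and the gap stays at least $\Gamma=\sqrt2-4\varepsilon$. Apply Proposition 1 to the rounded points. By (1), the function
$$
\psi(z)=\frac{t^4}{20}\Big(\frac34-\Phi(z)\Big)+(2-\Gamma^2)+E(z),\qquad\|E\|_\infty\le8\eta,
$$
has weight at most $W=700\cdot2^{m/2}L\log N$.

*Step 4: conclusion.* Since $2-\Gamma^2\le12\varepsilon$, Lemma 3 gives
$$
\tilde{\mathbb E}\psi\le-\frac{t^4}{80}+12\varepsilon+2^m\cdot8\eta=-\varepsilon .
$$
Now expand $\psi$ over subcubes. Those with $|\rho|\le\gamma m$ contribute nonnegatively to $\tilde{\mathbb E}\psi$. There are at most $3^m$ others, and each contributes at least $-W\delta^{\gamma m}$. Therefore
$$
\varepsilon\le3^mW\delta^{\gamma m}.
$$
We have $\delta\le20\varepsilon^{1/4}$, $\log N\le d\log(3\cdot2^m/\varepsilon)$ and $d\le4200\Delta m$. It follows that
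$$
L\ge C_1^{-m}\varepsilon^{2-\gamma m/4}
$$
for an absolute constant $C_1>1$. Choose $d_0$ so that $m\ge32/\gamma$, and choose $\varepsilon_0\le C_1^{-16/\gamma}$. Then $L\ge\varepsilon^{-\gamma m/8}\ge\varepsilon^{-cd}$ with $c=\gamma/(33600\Delta)$. ∎

**Proof of Corollary 1.** The scalar networks in $\mathcal N_L$ form a convex set. To realize $\theta_1F_1+\theta_2F_2$ with $\theta_i>0$ and $\theta_1+\theta_2=1$, run the two networks side by side with their signals scaled by $\sqrt{\theta_i}$. Replace each activation $\tau$ by $s\mapsto\sqrt{\theta_i}\,\tau(s/\sqrt{\theta_i})$, and combine the outputs with weights $\sqrt{\theta_i}$.

Put $\varepsilon=L^{-1/(cd)}/2$. By Theorem 2B, every gap is less than $\sqrt2-2\varepsilon$. The pairs $(\mu,\nu)$ of probability measures on $A$ and $B$ form a weakly compact convex set. The minimax theorem therefore gives
$$
\min_{\mu,\nu}\sup_F(\mathbb E_\mu F-\mathbb E_\nu F)=\sup_F\operatorname{gap}(F)\le\sqrt2-2\varepsilon .
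$$
Every such pair has $W_1(\mu,\nu)\ge\sqrt2$. ∎

## B Accumulation of distance loss

### B.1 Nonnegative products

**Lemma 1.** *Fix a $\delta$-pair. Let $a\in L^2(\mathcal P^m)$ and $b\in L^2(\mathcal Q^m)$ be nonnegative, and let $k\in\mathbb R$. Then $z\mapsto\mathbb E_z[a(p)b(q)]$ has weight at most $2^{m/2}\|a\|\,\|b-k\|$. The same holds with the roles of $a$ and $b$ exchanged.*

**Proof.** The operators $R_\pm$ preserve nonnegativity, fix constants and have norm at most one. Let them act on one coordinate of a nonnegative function $g$ of several variables, and define
$$
g^*=\min\{R_+g,R_-g\},\qquad g^\pm=R_\pm g-g^* .
$$
All three functions are nonnegative, and $R_\pm g=g^*+g^\pm$. Pointwise,
$$
g^\pm\le|(R_+-R_-)g|,\qquad |g^*-k|^2\le|R_+g-k|^2+|R_-g-k|^2 .
$$
By Fubini's theorem, for every constant $k$,
$$
\|g^\pm\|\le\delta\|g-k\|,\qquad\|g^*-k\|\le\sqrt2\,\|g-k\|. \tag{2}
$$

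Split $b$ in this way in coordinate 1. Split each of the three pieces in coordinate 2, and continue. After $j$ steps we have nonnegative functions $b_\rho$ on $\mathcal P^j\times\mathcal Q^{m-j}$, indexed by $\rho\in\{+,-,*\}^j$ and independent of $z$. By linearity of $R_\pm$,
$$
(R_{z_1}\otimes\cdots\otimes R_{z_j}\otimes I)\,b=\sum_\rho\mathbf 1_\rho(z_1,\dots,z_j)\,b_\rho .
$$
Let $k_\rho=k$ if $\rho$ consists only of stars, and $k_\rho=0$ otherwise. Applying (2) with the constant $k_\rho$ at each step gives
$$
\|b_\rho-k_\rho\|\le2^{j/2}\delta^{|\rho|}\|b-k\| .
$$
At $j=m$, take $w_\rho=\langle a,b_\rho\rangle\ge0$ and apply Cauchy–Schwarz. For the last assertion, use the adjoints of $R_\pm$, which are the conditional expectations in the other direction. ∎

### B.2 Proof of Proposition 1

Let $Z$ be the set of values of $x$ and $y$, and fix $x_0\in Z$. Let $\mu$ be the average of the laws of $x(p)$ and $y(q)$. In this proof, norms and variances refer to $\mu$. By the weight of a kernel $K$ on $Z\times Z$ we mean the weight of $z\mapsto\mathbb E_zK(x(p),y(q))$.

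An $L^2$ norm under either of the two laws is at most $\sqrt2$ times the norm under $\mu$. So for $a,b\ge0$ on $Z$ and any constant $k$, Lemma 1 shows that
$$
a(x)b(y)+a(y)b(x)\quad\text{has weight at most}\quad4\cdot2^{m/2}\|a\|\,\|b-k\|. \tag{3}
$$

*Step 1: telescoping.* For $h:Z\to\mathbb R$ and a 1-Lipschitz function $\tau$, put
$$
\Pi_{h,\tau}=D_h-D_{\tau\circ h}\ge0 .
$$
An activation layer lowers squared distances by a sum of such kernels, one for each neuron.

An affine map with linear part $V$, applied to a representation $G$, lowers them by $D_H$, where $H=(I-V^\top V)^{1/2}G$. This is the sum of the kernels $\Pi_{h,0}$ over the coordinates $h$ of $H$. Adding over all layers gives
$$
|x-y|^2-D_F(x,y)=\sum_j\Pi_{h_j,\tau_j}(x,y). \tag{4}
$$

*Step 2: one neuron.* Shift $h$ and $\tau$ so that $h(x_0)=0$. For an interval $I$,
$$
|I|^2-\Big(\int_I\tau'\Big)^2=\iint_{I\times I}\big(1-\tau'(s)\tau'(s')\big)\,ds\,ds' .
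$$
Taking $I$ to be the interval between $h(x)$ and $h(y)$ gives
$$
\Pi_{h,\tau}(x,y)=\iint_{s<s'}2\big(1-\tau'(s)\tau'(s')\big)\Big[\mathbf 1_{h(x)\le s}\mathbf 1_{h(y)>s'}+\mathbf 1_{h(y)\le s}\mathbf 1_{h(x)>s'}\Big]ds\,ds' .
$$
The coefficient lies in $[0,4]$. Since $Z$ is finite, this is a finite nonnegative combination of kernels of the form (3).

Put $\theta(s)=\mu(|h|\ge|s|)^{1/2}$ and $\Lambda(h)=\int_0^\infty\theta(s)\,ds$. There are two cases.

- If $s'\ge0$, then $\|\mathbf 1_{h>s'}\|\le\theta(s')$. Also $\mathbf 1_{h\le s}$ is within $\theta(s)$ in norm of a constant, namely $0$ if $s<0$ and $1$ otherwise.
- If $s'<0$, then $\|\mathbf 1_{h\le s}\|\le\theta(s)$ and $\|\mathbf 1_{h>s'}-1\|\le\theta(s')$.

In both cases the bracket has weight at most $4\cdot2^{m/2}\theta(s)\theta(s')$. Integrating, $\Pi_{h,\tau}$ has weight at most $32\cdot2^{m/2}\Lambda(h)^2$.

*Step 3: a family of neurons.* Let $h_{\max}=\max_Z|h|$. Split the integral defining $\Lambda$ at $h_{\max}/N$, and apply Cauchy–Schwarz to the upper part. Since $\int_0^\infty s\,\theta(s)^2ds=\|h\|^2/2$, we get
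$$
\Lambda(h)^2\le2h_{\max}^2/N^2+\|h\|^2\log N .
$$
Call a family $(h_j)$ *bounded* if $\sum_j(h_j(x)-h_j(x_0))^2\le4$ for all $x\in Z$. After shifting, such a family satisfies $\sum_jh_{j,\max}^2\le4N$ and $\sum_j\|h_j\|^2\le4$. Thus
$$
\sum_j\Lambda(h_j)^2\le8/N+4\log N\le10\log N .
$$
Whatever its size, a bounded family therefore contributes weight at most
$$
320\cdot2^{m/2}\log N. \tag{5}
$$

*Step 4: general networks.* The pre-activations of one layer form a bounded family, because they are the coordinates of a 1-Lipschitz map. The terms from all the affine maps together form one more bounded family, because every term of (4) is nonnegative and $|x-x_0|^2\le4$. So (4) has weight at most $320\cdot2^{m/2}(L+1)\log N$.

*Step 5: ReLU networks.* For an unshifted pre-activation $h$,
$$
\Pi_{h,\mathrm{ReLU}}(x,y)=D_{h_-}(x,y)+2\big[h_+(x)h_-(y)+h_+(y)h_-(x)\big].
$$
By (4), the functions $h_-$ from *all* layers, together with the affine terms, form a single bounded family. Their squared differences contribute at most (5).

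Averaging (4) over $\mu\otimes\mu$ gives $\sum_j\operatorname{Var}(h_{j,-})\le1$, where the sum is over all neurons. Each layer's output is a 1-Lipschitz function of the input, so $\sum_j\operatorname{Var}(h_{j,+})\le L$.

One of $h_+,h_-$ vanishes on a set of $\mu$-measure at least $\frac12$, so its squared norm is at most twice its variance. Use that function as $a$ in (3), the other as $b$, and the mean of $b$ as $k$. The products then have total weight at most
$$
8\sqrt2\cdot2^{m/2}\sum_j\sqrt{\operatorname{Var}(h_{j,+})\operatorname{Var}(h_{j,-})}\le12\cdot2^{m/2}\sqrt L .
$$
With Step 4, this shows that (4) has weight at most $640\cdot2^{m/2}\lambda\log N$ in both cases.

*Step 6: the output.* Let $F_0=\max_qF(y(q))$, and put
$$
a(p)=F(x(p))-F_0-\Gamma,\qquad b(q)=F_0-F(y(q)).
$$
Both functions take values in $[0,2]$, and
$$
D_F(x(p),y(q))-\Gamma^2=(2\Gamma a+a^2)+(2\Gamma b+b^2)+2ab .
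$$
The first two terms have nonnegative expectations that do not depend on $z$. The last has weight at most $8\cdot2^{m/2}$ by Lemma 1. Adding this identity to (4) proves the proposition. ∎

## C Finite data sets

### C.1 Approximation

**Proposition 2 (From factorizations to networks).** *Let $X\subset\mathbb B^d$ be finite and $f:X\to\mathbb R^r$. Suppose that*
$$
S(x,y):=|x-y|^2-D_f(x,y)=\langle a(x),b(y)\rangle+\langle a(y),b(x)\rangle\qquad(x,y\in X),
$$
*where $a,b:X\to[0,\infty)^n$ take values in balls of radii $r_a,r_b>0$. Put $V=r_ar_b$. For every $L\ge1$ there is a MaxMin network of depth $L$ with squared error at most $V/L$ on $X$. There is also a ReLU network of depth $L$ with squared error at most $3V/\sqrt L$.*

**Proof.** Since $S(x,x)=0$, the vectors $a(x)$ and $b(x)$ have disjoint supports. We may multiply $a$ by a positive number and divide $b$ by the same number. Make the following choices.

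- For $\sigma=|\cdot|$, rescale so that $r_a^2=r_b^2=V$. Put $h=(a-b)/2$ and $g=0$.
- For $\sigma=\mathrm{ReLU}$, rescale so that $r_a^2=V\sqrt L$ and $r_b^2=V/\sqrt L$. Put $h=(a-b)/\sqrt2$ and $g=b/\sqrt2$.

In both cases, expanding the squares gives
$$
D_h-D_{\sigma\circ h}=S+D_g. \tag{6}
$$

For $l=0,\dots,L$, define
$$
G_l(x)=\Big(\sqrt{1-l/L}\;x,\ \ \sqrt{1-l/L}\;g(x),\ \ \sqrt{l/L}\;f(x),\ \ h(x)/\sqrt L\Big).
$$
Let $\tilde\sigma$ apply $\sigma$ to the last block and leave the other blocks unchanged. By (6),
$$
D_{\tilde\sigma\circ G_l}=D_{G_l}-(S+D_g)/L=D_{G_{l+1}} .
$$
Two finite configurations in the same Euclidean space with equal pairwise distances differ by a rigid motion. Hence $G_{l+1}=U_l\circ\tilde\sigma\circ G_l$ on $X$, for some rigid motion $U_l$. Compose these $L$ layers and project onto the third block. The result is a 1-Lipschitz network $H$ with $H(G_0(x))=f(x)$ on $X$.

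We do not need to compute $g$ or $h$. Let $g_0,h_0$ be the constants obtained by replacing $a,b$ with the centers of their balls, and set
$$
F(x)=H\big(x,\ g_0,\ 0,\ h_0/\sqrt L\big).
$$
Because $H$ is 1-Lipschitz,
$$
|F(x)-f(x)|^2\le|g(x)-g_0|^2+|h(x)-h_0|^2/L .
$$
For the absolute value this is at most $V/L$. For ReLU it is at most $r_b^2/2+(r_a^2+r_b^2)/L\le3V/\sqrt L$. ∎

**Proof of Theorem 1A.** Let $a(x)$ be the standard basis vector $e_x\in\mathbb R^X$, and let $b(y)=(S(x,y)/2)_{x\in X}$. Since $0\le S\le4$, Proposition 2 applies with $V=2\sqrt N$. ∎

**Proof of Theorem 1C.** Write the MaxMin network $F$ with absolute-value and identity neurons. An absolute-value neuron with pre-activation $h$ lowers squared distances by $4[h_+(x)h_-(y)+h_+(y)h_-(x)]$.

Append to the output of $F$ all the maps $H$ from Step 1 of Appendix B.2, and call the result $f$. By (4), $f$ satisfies the hypothesis of Proposition 2 with $a=(2h_{j,+})_j$ and $b=(2h_{j,-})_j$. Each layer is a 1-Lipschitz function of the input. So on $\mathbb B^d$, the maps $a$ and $b$ stay within $2\sqrt L$ of their values at the origin, and we may take $V=4L$.

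At ReLU depth $\lceil150L^2/\varepsilon^4\rceil$, the error on any finite set is at most $(12/\sqrt{150})^{1/2}\varepsilon<\varepsilon$. Take a sufficiently fine net and discard the appended outputs. ∎

### C.2 Proof of Theorem 1B

Let $m=\lfloor\sqrt{\log N}\rfloor$, and let $Q$ be the largest power of two with $2Q^m\le N$. For large $N$ we have $m\ge2$ and $Q\ge4$.

*The couplings.* Let $\mathcal P=\mathcal Q$ be the set of nonzero vectors in $\mathbb F_2^{\log_2Q}$, with the uniform measure. Put $H(p,q)=(-1)^{p\cdot q}$. Each row and each column of $H$ has $Q/2-1$ positive entries and $Q/2$ negative entries. So the uniform laws $\pi_\pm$ on $\{H=\pm1\}$ are couplings, and
$$
R_+=\frac{J+H}{Q-2},\qquad R_-=\frac{J-H}{Q},
$$
where $J$ is the all-ones matrix.

The difference $R_+-R_-$ annihilates constants. On their orthogonal complement it equals $(\frac1{Q-2}+\frac1Q)H$. Since $H$ is a submatrix of a Hadamard matrix, $\|H\|\le\sqrt Q$. We therefore have a $\delta$-pair with $\delta=3/\sqrt Q$.

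*The classes.* For $p\in\mathcal P^m$ and $q\in\mathcal Q^m$, put $z_i=H(p_i,q_i)$ and
$$
\ell(z)=1-\#\{i:z_i=-1\}=1-\frac m2+\frac12\sum_iz_i .
$$
Each $z_i$ is $\sqrt{Q-1}$ times the inner product of the unit vectors $e_{p_i}$ and $He_{q_i}/\sqrt{Q-1}$. Taking weighted direct sums gives unit vectors $\alpha(p),\beta(q)$ of dimension at most $mQ$ such that
$$
\ell(z)=K\langle\alpha(p),\beta(q)\rangle,\qquad K=\frac m2-1+\frac m2\sqrt{Q-1}\le m\sqrt Q .
$$
Put $x(p)=\alpha(p)\otimes\alpha(p)$ and $y(q)=-\beta(q)\otimes\beta(q)$. Then
$$
|x(p)-y(q)|^2=2+2\ell(z)^2/K^2 .
$$
The ranges of $x$ and $y$ have at most $N$ points in total, lie in dimension at most $m^2Q^2$, and are at distance $\sqrt2$.

*The bound.* Suppose that $\operatorname{gap}(F)\ge\Gamma=\sqrt2-2\varepsilon$, where $\varepsilon\le1/(6m^3Q)$. By Proposition 1,
$$
\psi(z)=2\ell(z)^2/K^2+(2-\Gamma^2)
$$
has weight at most $W=700\cdot2^{m/2}\lambda\log N$. Note that $0\le2-\Gamma^2\le6\varepsilon$.

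Let $z^0=(1,\dots,1)$, and let $z^i$ be obtained from it by flipping coordinate $i$. Then $\ell(z^0)=1$ and $\ell(z^i)=0$. Every subcube containing $z^0$, other than $\{z^0\}$ itself, contains some $z^i$. Hence
$$
\frac2{m^2Q}\le\psi(z^0)\le\sum_{i=1}^m\psi(z^i)+W\delta^m\le\frac1{m^2Q}+W\delta^m .
$$
Rearranging,
$$
\lambda\ge\frac{Q^{m/2}}{700\,(3\sqrt2)^m\,m^2Q\log N}.
$$
Finally, $Q^m>N/2^{m+1}$ and $Q\le N^{1/m}=\exp(O(\sqrt{\log N}))$. For a large enough $C$, we therefore have $\omega\ge\max\{m^2Q^2,6m^3Q\}$ and $\lambda\ge\sqrt N/\omega$. The cases $\lambda=L$ and $\lambda=\sqrt L$ give the two claims. ∎

## D Auxiliary results

**Lemma 2 (Spherical means).** *For $|t|<1$, let $R_t$ average a function on $\mathbb S^3$ over $\{q:\langle p,q\rangle=t\}$. If $0\le t\le\frac12$, then $\|R_t-R_{-t}\|\le3t$ on $L^2(\mathbb S^3)$.*

**Proof.** Write $t=\cos\vartheta$. By the Funk–Hecke formula (Dai and Xu, 2013), $R_t$ acts on spherical harmonics of degree $k$ as multiplication by
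$$
\frac{\sin((k+1)\vartheta)}{(k+1)\sin\vartheta}.
$$
Replacing $t$ by $-t$ multiplies this number by $(-1)^k$, so the two operators agree for even $k$. For odd $k$,
$$
|\sin((k+1)\vartheta)|=|\sin((k+1)(\pi/2-\vartheta))|\le(k+1)t .
$$
Thus $\|R_t-R_{-t}\|\le2t/\sqrt{1-t^2}\le3t$. ∎

**Lemma 3 (Grigoriev, 2001; Schoenebeck, 2008).** *There are an integer $\Delta\ge1$ and $\gamma\in(0,1)$ with the following property. For all large $m$ there are triples $T_1,\dots,T_{\Delta m}\subset\{1,\dots,m\}$ and signs $s_j$ such that*
$$
\Phi(z)=\frac1{\Delta m}\sum_js_jz^{T_j}\le\frac12\qquad\text{for all }z\in\{\pm1\}^m .
$$
*Moreover, there is a linear functional $\tilde{\mathbb E}$ on functions on $\{\pm1\}^m$ such that*

1. *$\tilde{\mathbb E}1=\tilde{\mathbb E}\Phi=1$;*
2. *$\tilde{\mathbb E}\mathbf 1_\rho\ge0$ whenever $|\rho|\le\gamma m$;*
3. *$|\tilde{\mathbb E}\mathbf 1_\rho|\le1$ for every $\rho$, and $|\tilde{\mathbb E}g|\le2^m\|g\|_\infty$ for every $g$.*

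**Proof.** We use the linear sum-of-squares degree lower bound for random 3XOR from the cited papers. It gives an instance with $\Delta m$ equations, of which no assignment satisfies more than three quarters. It also gives a linear functional on functions of degree at most $2\gamma m$ on the cube, with $\tilde{\mathbb E}1=\tilde{\mathbb E}\Phi=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\gamma m$.

Taking $g=\mathbf 1_\rho$ gives property 2. Taking $g=1\pm z^T$ gives $|\tilde{\mathbb E}z^T|\le1$ for $|T|\le\gamma m$. Redefine $\tilde{\mathbb E}z^T=0$ for all $|T|>\gamma m$, which preserves properties 1 and 2 once $\gamma m\ge3$.

Now $|\tilde{\mathbb E}g|$ is at most the sum of the absolute values of the Fourier coefficients of $g$. This sum equals one for a subcube indicator, and it is at most $2^m\|g\|_\infty$ in general. ∎
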